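# The Exact Price of Polynomial Time in Finite-Sample Gaussian Causal Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Xu and Lipton (2024) introduced anytime-valid tests for finite-sample causal discovery and used them to verify a conjectured causal graph. We determine how close an efficient verifier can come to the optimal number of samples. Our setting is linear Gaussian, with a known observational distribution and single-node shift interventions of a common size. The error rate $\alpha$ is small, with $\log(1/\alpha)$ at least polynomial in the input size. Suppose the noise variances of the conjectured model differ by a factor of at most $\kappa$, and let $\varphi$ be the golden ratio. Define

$$R(\kappa)=\begin{cases}1+\kappa/\varphi^5, & 1\le\kappa\le\varphi^4,\\[2pt] \kappa/(2\sqrt\kappa-1), & \kappa\ge\varphi^4.\end{cases}$$

Every competitive ratio above $R(\kappa)$ is attainable in polynomial time on all graphs. No ratio below $R(\kappa)$ is, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the same complexity assumption, we also show that orienting one edge from interventions on one endpoint can cost efficient tests an arbitrary polynomial factor, even with equal noise variances.

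## 1. Introduction

Interventional samples are expensive, so one would like to confirm a causal graph with as few as possible. With infinitely many samples per intervention, optimality is computationally easy. Meek's rules find all implied orientations (Meek, 1995), and an optimal verifying set is a minimum vertex cover of the covered edges, computable in polynomial time (Choo et al., 2022).

Yan et al. (2024) study the case where each intervention returns one sample. They combine per-edge e-processes along Meek's rules and select interventions with a multi-constraint bandit algorithm. Their guarantee compares that algorithm with the best policy *for their test statistic*, and their Remark 4.4 notes a trade-off between power and computation. This leaves two questions about how far the framework can be improved.

1. **Verification:** If both the policy and the statistic may be redesigned, can an efficient procedure match the best valid one?
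2. **The update step:** If the interventions are fixed, can an efficient test extract most of the available evidence about an edge?

For linear Gaussian models with shift interventions, both answers are negative unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The reason is that the graph statistically closest to the truth need not be a covered-edge reversal. It may differ in many edges and be hard to find, yet a valid test must guard against it. An orthogonality argument limits how close such a graph can be, and this limit turns out to be exactly the computational threshold.

**Our Contributions:** In Section 3, we prove an inequality relating the information at the two ends of a covered edge. In Section 4, we use it to attain every ratio above $R(\kappa)$ at high confidence. In Section 5, we prove the matching conditional lower bound. The threshold is about $1.09$ for equal noise variances and grows like $\sqrt\kappa/2$. In Section 6, we show that the loss in the update step can exceed any fixed polynomial. Both lower bounds allow arbitrary test statistics, and the first allows arbitrary adaptive policies.

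## 2. Problem Setup

An *instance* is a DAG $G$ on $n$ nodes together with a model

$$X_v=\theta_v^\top X_{\mathrm{pa}(v)}+\sqrt{d_v}\,z_v .$$

The $z_v$ are independent standard Gaussians, and $\theta_v$ and $d_v>0$ are rational. The *size* of the instance is its bit length. We assume that the covariance $\Sigma$ is faithful to $G$.

Each DAG $G'$ in the Markov equivalence class $[G]$ carries a unique linear Gaussian model with covariance $\Sigma$, and one of these is the truth. The intervention $do(v)$ adds $1$ to the true equation of $v$ and returns one sample of $X$. This is a variance-preserving soft intervention, as in Yan et al. (2024, Remark B.9).

The *noise ratio* of an instance is $\max_v d_v/\min_v d_v$. It describes the conjectured model only and does not restrict the other members of $[G]$. In particular, equal-variance identifiability (Peters & Bühlmann, 2014) does not apply.

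**Definition 2.1 (Verifier).** A verifier receives an instance and an error rate $\alpha=e^{-L}$, with $L\in\mathbb N$. It intervenes adaptively and certifies $G$ at a stopping time $\tau\le\infty$. It must be *valid*:

$$\Pr\nolimits_{G'}(\tau<\infty)\le\alpha\quad\text{for every }G'\in[G]\setminus\{G\}.$$

Let $\mathrm{OPT}$ be the infimum of $\mathbb E_G[\tau]$ over all verifiers.

An anytime-valid partially oriented graph (Yan et al., 2024, Definition 2.1) gives a verifier: stop when it equals $G$. Our lower bound therefore covers all efficient procedures in that framework.

A procedure is *efficient* if it is a randomized algorithm whose running time through sample $t$ is polynomial in the size, $L$ and $t$. It reads samples to whatever precision it requests.

**Definition 2.2 (Competitive ratio).** A verifier is *$r$-competitive* on a class of instances if, for some polynomial $q$,

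$$\mathbb E_G[\tau]\le r\cdot\mathrm{OPT}+q(\text{size})\qquad\text{whenever }L\ge q(\text{size}).$$

A guarantee for all $\alpha$ implies this one, so our lower bound applies to such guarantees too.

Throughout, $\kappa\ge1$ is a fixed rational number. We use the equivalent formula

$$R(\kappa)=1+\frac{\kappa}{2s-1}-\frac{\kappa}{s^2},\qquad s=\max(\sqrt\kappa,\varphi^2).\tag{1}$$

Earlier work is discussed further in Appendix A.

## 3. Information in shift interventions

### 3.1. The optimal number of samples

View linear combinations of the $X_v$ as vectors, with observational covariance as the inner product. The $z_v$ form an orthonormal basis. Put $x_v=X_v/\sqrt{d_v}$.

For $G'\in[G]$ with parent sets $\mathrm{pa}'(v)$, let $r'_v$ be the component of $x_v$ orthogonal to $\{x_w:w\in\mathrm{pa}'(v)\}$. Define

$$u'_v=r'_v/\|r'_v\|^2,\qquad \Delta_v(G')=\|u'_v-z_v\|^2 .$$

**Lemma 3.1.** *For every $G'\in[G]$:*

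- *(a) Under $G'$ and $do(v)$, the covariance is $\Sigma$ and each vector $f$ has mean $\langle f,u'_v\rangle/\sqrt{d_v}$. The KL divergence between $G$ and $G'$ under $do(v)$ is $\Delta_v/(2d_v)$.*
- *(b) The $u'_v$ are pairwise orthogonal. Moreover, $u'_v$ is the shortest $u$ with $\langle u,x_v\rangle=1$ and $u\perp x_w$ for all $w\in\mathrm{pa}'(v)$.*
- *(c) If $\mathrm{pa}(v)\subseteq\mathrm{pa}'(v)$, then $\langle u'_v,z_v\rangle=1$ and $\Delta_v=\|u'_v\|^2-1$.*
- *(d) If $z_v\perp x_w$ for all $w\in\mathrm{pa}'(v)$, then $\Delta_v=1-\|u'_v\|^2$.*

Call $y\in\mathbb R^n_{\ge0}$ *feasible* if $\sum_v y_v\Delta_v(G')\ge1$ for all $G'\in[G]\setminus\{G\}$. Let $\mathrm{cost}(y)=2\sum_v d_vy_v$, and let $T^*$ be the least cost of a feasible $y$. Standard arguments relate $T^*$ to the sample complexity.

**Proposition 3.2.**

- *(a) Every verifier satisfies $\mathbb E_G[\min(\tau,t)]\ge T^*\,(L\Pr_G(\tau\le t)-1)$ for all $t$. Hence $\mathrm{OPT}\ge T^*(L-1)$.*
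- *(b) Fix $\varepsilon\in(0,1/2]$. Given a feasible $y$, an efficient verifier achieves $\mathbb E_G[\tau]\le(1+O(\varepsilon))\,\mathrm{cost}(y)L+4n$ whenever $L\ge n^2/\varepsilon^3$.*

### 3.2. The two ends of a covered edge

An edge $i\to j$ of $G$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. Reversing it gives another member of $[G]$ (Chickering, 1995). Its *strength* is $c=\langle x_j,z_i\rangle$. This is the coefficient of $x_i$ in the equation for $x_j$, and it is nonzero by faithfulness.

**Proposition 3.3.**

- *(a) Reversing only a covered edge $i\to j$ of strength $c$ gives $\Delta_i=c^2$, $\Delta_j=c^2/(1+c^2)$, and $\Delta_v=0$ elsewhere.*
- *(b) Every $G'\in[G]\setminus\{G\}$ reverses some covered edge $i\to j$ while keeping every edge of $G$ that points into $i$ or into an ancestor of $i$. For this edge,*

$$\Delta_i\ge c^2\qquad\text{and}\qquad(1+\Delta_i)\,\Delta_j\ge c^2.\tag{2}$$

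Thus an alternative can hide from $do(j)$ only by becoming more visible to $do(i)$.

**Example 3.4.** On the triangle ordered $i,j,h$, let $x_i=z_i$, $x_j=z_j+z_i$ and $x_h=z_h+x_j+\gamma z_i$, with $\gamma$ large. Both covered reversals have $\Delta_j\ge1/2$. In the order $h,j,i$, however, $x_h/\gamma$ substitutes for $x_i$. This gives $\Delta_j=O(\gamma^{-2})$, $\Delta_i=1+\gamma^2$ and $\Delta_h\le1$. With $d_j=1$ and $d_i=d_h=\kappa=\gamma^4$, we get $T^*=\Omega(\sqrt\kappa)$, although the covered reversals can be excluded at constant cost.

Proofs for this section are in Appendix B.

## 4. Efficient verification via covered edges

The verifier solves a linear program with one constraint per covered edge. It then adds enough samples to exclude everything that (2) permits.

**Algorithm 1: Verification with a corrected covered-edge design**

1. Minimize $\mathrm{cost}(y)$ over $y\ge0$, subject to $c^2y_i+\rho^2y_j\ge1$ for each covered edge $i\to j$. Here $c$ is that edge's strength and $\rho=|c|/\sqrt{1+c^2}$.
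2. For each covered edge $i\to j$, set
$$\omega=\max\Big(\sqrt\kappa,\frac1{1-\rho}\Big),\qquad\lambda_j=\frac{(1-\rho^2)\omega^2}{2\omega-1},\qquad\mu_j=\frac{\rho^2}{2\omega-1}.$$
Set $\lambda_v=1$ and $\mu_v=0$ if no covered edge enters $v$.
3. Run the verifier of Proposition 3.2(b) with
$$y'_v=\lambda_vy_v+\sum_{w:\ v\to w\text{ covered}}\mu_wy_w .$$

Step 2 is well defined because at most one covered edge enters a node. The tails of two such edges would be parents of each other.

**Theorem 4.1.** *On every instance with noise ratio at most $\kappa$, the design $y'$ is feasible and $\mathrm{cost}(y')\le R(\kappa)T^*$. Consequently, for every $r>R(\kappa)$, some efficient verifier is $r$-competitive on these instances.*

The proof is in Appendix C.

## 5. A matching lower bound

**Theorem 5.1.** *If an efficient verifier is $r$-competitive on the instances with noise ratio at most $\kappa$, for some $r<R(\kappa)$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

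We arrange for the substitution in Example 3.4 to be possible exactly when a formula is satisfiable. A verifier that stops early has then refuted the formula.

### 5.1. Construction of the instance

We use positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). The input is a list of triples $Q\subseteq[m]$, called clauses. The question is whether some $\sigma\in\{0,1\}^m$ has $\sum_{k\in Q}\sigma_k=1$ for every clause. We assume every variable occurs in a clause.

Create a *literal node* $(k,\sigma)$ for each $k\in[m]$ and $\sigma\in\{0,1\}$, and a *clause node* for each clause. Number these *gadget nodes* $a=1,\dots,N$, with the literal nodes first, starting with $(1,1)$. By repeating clauses, we may take $N\ge12$ and larger than any required constant.

The parameters are $c\in(0,1]$, $\gamma\ge1$, $C\ge0$ and an integer $H\ge1$. Put

$$\rho=c/\sqrt{1+c^2},\qquad E=9(1+C)^N,\qquad K=\gamma N^3E .$$

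Create $m+N$ blocks of $H$ *mask nodes*. A block $v_1,\dots,v_H$ defines the vector $\sum_{\ell=1}^H(4/5)^{\ell-1}z_{v_\ell}$, whose norm lies in $[1,5/3]$. Call these vectors $w_k$ for $k\in[m]$ and $p_a$ for $a\in[N]$.

The graph $G$ consists of the complete DAG with order

$$\text{mask nodes (block by block)},\quad i,\quad j,\quad\text{gadget nodes},\quad h,$$

and one more node $o$, whose parents are the mask nodes, $i$ and $j$.

Let $e_a=z_a+Cz_{a-1}+4p_a$, omitting the middle term for $a=1$. Write $v^-$ for the predecessor of $v$, and omit that term for the first mask node. Define

$$\begin{aligned}
x_v&=z_v+Cz_{v^-}\qquad(v\text{ a mask node or }v=i),\\
x_j&=z_j+cz_i,\\
x_o&=z_o+\rho x_j,\\
x_{(k,\sigma)}&=e_{(k,\sigma)}+K^3(Kw_k-\sigma x_j),\\
x_Q&=e_Q+K\Big(\sum_{k\in Q}Kw_k-x_j\Big),\\
x_h&=z_h+\gamma z_i+K\sum_Qe_Q .
\end{aligned}$$

Each $x_v-z_v$ lies in the span of the parents of $v$, so this is a linear model on $G$. Its covered edges are $j\to o$ and the consecutive pairs in the displayed order. The edge $i\to j$ has strength $c$, and $j\to o$ has strength $\rho$. The others have strength $C$, $-K^3$ or $K$, all at least $C$ in absolute value.

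### 5.2. Satisfiability controls the closest alternative

For $h$ to substitute for $i$ as a parent of $j$, the other parents must cancel every $e_Q$. This requires every clause node and a value for every variable. A violated clause then reveals $x_j$, which makes the alternative easy to detect.

**Lemma 5.2.** *Suppose the formula is unsatisfiable. Let $G'\in[G]$ contain $j\to i$, and let $M$ be the set of mask nodes in $\mathrm{pa}'(j)$. If $\mathrm{span}\{x_v:v\in M\}=\mathrm{span}\{z_v:v\in M\}$, then*

$$\Delta_j(G')\ge\frac{c^2}{1+c^2+4N^{-6}} .$$

**Lemma 5.3.** *Suppose the formula is satisfiable. Then some $G^\dagger\in[G]$ contains $j\to i$ and satisfies*

$$\sqrt{\Delta_j(G^\dagger)}\le\frac{c}{\sqrt{1+c^2+\gamma^2}}+\frac{12}{\gamma N}.$$

*If $H\ge1+\log_{5/4}(3NK^5)$, it also satisfies $\Delta_i\le c^2+\gamma^2$, $\Delta_o=0$, and $\Delta_v\le25/16$ for all $v\notin\{i,j\}$.*

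The long mask blocks provide the last conclusion. They keep $G^\dagger$ from being easy to detect by intervening elsewhere.

### 5.3. The gap in sample complexity

With $s$ as in (1), choose

$$c^2=1-\frac1s,\qquad\gamma^2=\frac{(s-1)^2}{s},\qquad C=N^2,\qquad H=\big\lceil1+\log_{5/4}(3NK^5)\big\rceil .$$

Then $\gamma\ge1$, $1+c^2+\gamma^2=s$, $\rho^2=(s-1)/(2s-1)$ and $n=O(N^2\log N)$. Set $d_j=1$ and $d_v=\kappa$ for $v\ne j$.

**Proposition 5.4.** *As $N\to\infty$, unsatisfiable formulas give $T^*\le(1+o(1))\cdot2/\rho^2$, while satisfiable formulas give $T^*\ge(R(\kappa)-o(1))\cdot2/\rho^2$.*

The model so far may have zero or irrational coefficients. A small perturbation makes it a legal instance. It also secures the minimal-effect assumption of Yan et al. (2024) throughout $[G]$.

**Lemma 5.5.** *For these parameters, or those of Section 6, one can round the edge coefficients in randomized polynomial time so that every $\Delta_v(G')$ changes by at most $2^{-n}$. With probability at least $0.99$, the result is faithful to $G$. In that event, the total effect along each edge of each $G'\in[G]$ exceeds an efficiently computable $b=2^{-\mathrm{poly}(n)}$ in absolute value.*

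The lower bounds therefore persist if the procedure is also told $b$. Proofs for this section are in Appendix D.

## 6. Hardness of the update step

An *edge test* receives an instance, an edge $i\to j$ of $G$, and a stream of samples from $do(j)$. It may reject the orientation $j\to i$ at any time. On every instance, and under every $G'\in[G]$ containing $j\to i$, it must reject with probability at most $1/10$. By Ville's inequality, any e-process for this null, thresholded at $10$, is an edge test.

**Theorem 6.1.** *For each integer $D\ge1$, there is a family of instances with unit noise variances, and with coefficients and condition number of $\Sigma$ bounded by $n^{O(D)}$, such that under $G$:*

- *(a) some edge test rejects within $O(n)$ samples with probability at least $1/2$ on every member;*
- *(b) unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient edge test rejects within $n^D$ samples with probability at least $1/2$ on every member.*

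With unlimited samples, $do(j)$ orients this edge directly. With finitely many, no efficient way of combining evidence comes within a fixed polynomial factor of the best test, under the stated assumption. The proof is in Appendix E.

## 7. Conclusion

For Gaussian shift interventions at high confidence, $R(\kappa)$ is the exact threshold for efficient verification, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The instances attaining it have large cliques and exponentially large coefficients, written with polynomially many bits. We do not determine the threshold for sparse or well-conditioned models, for constant $\alpha$, or for hard interventions.

## A. More Related Works

**Finite-sample causal discovery:** Greenewald et al. (2019) treat trees, and Acharya et al. (2023) treat two variables. Elahi et al. (2024) give an instance-dependent lower bound and a track-and-stop algorithm for discrete models. Xu & Zhang (2026) study linear Gaussian models with hard interventions and unknown parameters. They match their lower bound up to an instance-dependent constant, using an oracle for the closest alternative. The lower bounds of these last two papers are information-theoretic. Ours concern the additional samples that limited computation forces.

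**Causal verification:** Choo et al. (2022) identified the role of covered edges. Choo et al. (2024) use a linear program over covered edges for off-target interventions. They prove logarithmic inapproximability by encoding set cover in the available actions. In our problem, each action has one known target, and the hardness comes from the sampling noise. The edge selection in Proposition 3.3(b) is Chickering's (1995). To our knowledge, the product inequality in (2) and the resulting threshold are new.

**Sequential testing:** The quantity $T^*$ is the characteristic time of Chernoff (1959) and Garivier & Kaufmann (2016). Proposition 3.2 follows Kaufmann et al. (2016) and the linear-programming and chi-squared approach of Chen et al. (2017).

**Hardness of orientation:** Wang & Zhou (2026) show that complete orientation from background knowledge is NP-hard with latent variables. We work under causal sufficiency, where that problem is easy.

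## B. Deferred Proofs from Section 3

**Proof of Lemma 3.1.** Under $G'$, the noise terms $\sqrt{d_v}\,r'_v$ form an orthogonal basis. Adding $1$ to the $v$th noise term shifts $f$ by its coefficient on that term, which is $\langle f,u'_v\rangle/\sqrt{d_v}$. The covariance is unchanged, and for $G'=G$ we have $u'_v=z_v$. This gives (a) and the orthogonality in (b).

Any $u$ satisfying the constraints in (b) has $\langle u,r'_v\rangle=1$. Hence $\|u\|\ge1/\|r'_v\|$, and $u'_v$ attains this bound.

For (c), the vector $x_v-z_v$ lies in the span of the parents of $v$ in $G$, so it is orthogonal to $u'_v$. For (d), we have $\langle r'_v,z_v\rangle=\langle x_v,z_v\rangle=1$, so $\langle u'_v,z_v\rangle=\|u'_v\|^2$. In both cases, expand $\|u'_v-z_v\|^2$. ∎

**Proof of Proposition 3.2.** (a) Let $n_v$ be the expected number of $do(v)$ samples under $G$ through time $\min(\tau,t)$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) bounds the accumulated KL divergence below by the binary divergence of any event determined at that time. For each $G'\ne G$, it gives

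$$\sum_v\frac{n_v\Delta_v(G')}{2d_v}\ge\mathrm{kl}\big(\Pr\nolimits_G(\tau\le t),\Pr\nolimits_{G'}(\tau\le t)\big)\ge L\Pr\nolimits_G(\tau\le t)-1 .$$

If the right side is positive, dividing $n_v/(2d_v)$ by it gives a feasible design. Otherwise the claim is trivial. Letting $t\to\infty$ gives the bound on $\mathrm{OPT}$.

(b) In round $\ell=1,2,\dots$, put $\Lambda_\ell=(\sqrt{L+\ell}+n/\sqrt{2\varepsilon})^2$ and take $n_v=\lceil2d_vy_v\Lambda_\ell\rceil$ fresh samples from $do(v)$. For each sample, compute the standardized residuals $\big((X_w-\theta_w^\top X_{\mathrm{pa}(w)})/\sqrt{d_w}\big)_w$. Let $\bar Z_v$ be their average, and identify $z_v$ with the $v$th coordinate vector. Form

$$S=\Big(\sqrt{n_v}\,\big(\bar Z_v-z_v/\sqrt{d_v}\big)\Big)_{v:\,n_v>0},$$

and certify if $\|S\|\le n/\sqrt\varepsilon$.

The vector $S$ is Gaussian with identity covariance and dimension at most $n^2$. Under $G'\ne G$, its mean has squared norm $\sum_vn_v\Delta_v/d_v\ge2\Lambda_\ell$. Projecting onto the mean shows that round $\ell$ certifies with probability at most $e^{-L-\ell}$. These probabilities sum to less than $\alpha$.

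Under $G$ the mean is zero, so by Markov's inequality each round fails with probability at most $\varepsilon$. Since $\Lambda_\ell\le\ell\Lambda_1$,

$$\mathbb E_G[\tau]\le\sum_{\ell\ge1}\varepsilon^{\ell-1}\big(\mathrm{cost}(y)\Lambda_\ell+n\big)\le\frac{\mathrm{cost}(y)\Lambda_1+n}{(1-\varepsilon)^2}.$$

Finally, $\Lambda_1\le(1+2\varepsilon)^2L$ when $L\ge n^2/\varepsilon^3$. Rounding weights upward and making the comparison conservatively at finite precision affects only the $O(\varepsilon)$ term. ∎

**Proof of Proposition 3.3.** (a) The reversal changes only the parents of $i$ and $j$. It gives $r'_j=z_j+cz_i$ and $u'_i=z_i-cz_j$. Apply Lemma 3.1(c) and (d).

(b) Equivalent DAGs have the same skeleton and v-structures. Fix a topological order of $G$. Let $j$ be the first node with an incoming edge that $G'$ reverses, and let $i$ be the last parent of $j$ whose edge to $j$ is reversed. Every edge into a node before $j$ keeps its direction.

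We check that $i\to j$ is covered. If $w\in\mathrm{pa}(i)$, then $w$ is adjacent to $j$, since otherwise $w\to i\leftarrow j$ would be a new v-structure in $G'$. Acyclicity gives $w\in\mathrm{pa}(j)$.

Conversely, let $w\in\mathrm{pa}(j)\setminus\{i\}$. Then $w$ is adjacent to $i$, since otherwise $G'$ would lose the v-structure $i\to j\leftarrow w$. If $i\to w$ in $G$, then the choices of $j$ and $i$ put the cycle $i\to w\to j\to i$ in $G'$. So $w\in\mathrm{pa}(i)$.

Now $\mathrm{pa}(i)\cup\{j\}\subseteq\mathrm{pa}'(i)$. Hence $\langle u'_i,z_i\rangle=1$ and $\|u'_i\|^2=1+\Delta_i$. The vector $z_j$ equals $x_j-cx_i$ plus a combination of the parents of $i$, so $\langle u'_i,z_j\rangle=-c$. This gives $\Delta_i\ge c^2$. Since $u'_i\perp u'_j$, Cauchy–Schwarz gives

$$c^2=\langle u'_i,z_j-u'_j\rangle^2\le(1+\Delta_i)\Delta_j.\qquad∎$$

## C. Deferred Proofs from Section 4

**Lemma C.1.** *For each covered edge, the numbers in Step 2 of Algorithm 1 satisfy $\lambda\ge1$, $\lambda+\kappa\mu\le R(\kappa)$, and*

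$$\mu\Delta+\frac{\lambda c^2}{1+\Delta}\ge\rho^2\qquad\text{for all }\Delta\ge0.$$

*Proof.* The function $\omega^2/(2\omega-1)$ increases for $\omega\ge1$ and equals $1/(1-\rho^2)$ at $\omega=1/(1-\rho)$. Thus $\lambda\ge1$.

Since $(1-\rho^2)c^2=\rho^2$, the left side of the display equals

$$\frac{\rho^2}{2\omega-1}\Big((1+\Delta)+\frac{\omega^2}{1+\Delta}-1\Big).$$

This is at least $\rho^2$ by the AM–GM inequality.

Let $\psi(\omega)=1/(2\omega-1)-1/\omega^2$. If $\omega=\sqrt\kappa$, then $\lambda+\kappa\mu=\kappa/(2\omega-1)=1+\kappa\psi(\omega)$. If $\omega=1/(1-\rho)$, then $\lambda=1$ and $\mu=\psi(\omega)$, so again $\lambda+\kappa\mu=1+\kappa\psi(\omega)$.

The derivative of $\psi$ has the sign of

$$(2\omega-1)^2-\omega^3=-(\omega-1)(\omega^2-3\omega+1).$$

So $\psi$ increases on $[1,\varphi^2]$ and decreases afterwards. Its maximum over $\omega\ge\sqrt\kappa$ is $\psi(s)$, and $1+\kappa\psi(s)=R(\kappa)$. ∎

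**Proof of Theorem 4.1.** By Proposition 3.3(a), Step 1 imposes a subset of the constraints defining $T^*$. Hence $\mathrm{cost}(y)\le T^*$.

Given $G'\ne G$, take the edge $i\to j$ from Proposition 3.3(b). By (2) and Lemma C.1,

$$y'_i\Delta_i+y'_j\Delta_j\ge y_ic^2+y_j\Big(\mu_j\Delta_i+\frac{\lambda_jc^2}{1+\Delta_i}\Big)\ge y_ic^2+y_j\rho^2\ge1 .$$

So $y'$ is feasible. Since $d_v\le\kappa d_w$ for all $v,w$,

$$\mathrm{cost}(y')\le2\sum_wd_wy_w(\lambda_w+\kappa\mu_w)\le R(\kappa)T^*.$$

Apply both parts of Proposition 3.2 with a sufficiently small constant $\varepsilon$. ∎

## D. Deferred Proofs from Section 5

**Fact 1** (Wedin, 1973). If $A$ and $B$ have the same shape and full column rank, their pseudoinverses satisfy $\|A^+-B^+\|\le2\|A^+\|\,\|B^+\|\,\|A-B\|$ in operator norm.

If the columns of $A$ are a basis for the span of the parents of $v$, followed by $x_v$, then $u'_v$ is the last row of $A^+$.

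We also use the vectors

$$e_a^*=\sum_{a'=a}^N(-C)^{a'-a}z_{a'} .$$

Direct calculation gives $\|e_a\|,\|e_a^*\|\le E$, and $\langle e_a^*,x_{a'}\rangle=\mathbb 1\{a=a'\}$ for gadget nodes $a'$. The product $\langle e_a^*,x_h\rangle$ is $K$ for clause nodes $a$ and $0$ for literal nodes. Each $e_a^*$ is orthogonal to all remaining $x_v$.

### D.1. Deferred Results from Section 5.2

**Proof of Lemma 5.2.** Let $P=\mathrm{pa}'(j)$, so $i\notin P$. Put $F=\mathrm{span}\{x_v:v\in P\}$ and $F_0=\mathrm{span}\{z_v:v\in M\}\subseteq F$.

The vector $\zeta=cz_j-z_i$ is orthogonal to every $x_v$ with $v\notin\{i,h\}$, and $\langle\zeta,x_h\rangle=-\gamma$. Suppose some $\xi$ satisfies

$$\xi\perp z_i,z_j,\qquad\xi\perp x_v\ \ (v\in P\setminus\{h\}),\qquad\langle\xi,x_h\rangle=1,\qquad\|\xi\|\le2E/K.\tag{3}$$

Then $\zeta+\gamma\xi$ is orthogonal to $F$ and to $x_j$, and hence to $u'_j$. It follows that

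$$c^2=\langle\zeta+\gamma\xi,\ z_j-u'_j\rangle^2\le(1+c^2+4N^{-6})\,\Delta_j,$$

as required. We find such a $\xi$ in two cases and treat the third directly.

*Case 1: some clause node $Q$ is not in $P$.* Take $\xi=e_Q^*/K$.

*Case 2: for some variable $k$, neither literal node is in $P$, and $\mathrm{dist}(Kw_k,F_0)\ge1/8$.* Let $w$ be the component of $w_k$ orthogonal to $F_0$, and put $\xi_0=w/\|w\|^2$. Because $F_0$ is a coordinate subspace, $\xi_0$ is supported on the block of $w_k$. It satisfies $\|\xi_0\|\le8K$ and $\langle\xi_0,x_Q\rangle=K^2\,\mathbb 1\{k\in Q\}$. It is orthogonal to $x_h$ and to every non-clause member of $P$. If $k$ occurs in $m_k\ge1$ clauses, then

$$\xi=\frac1{Km_k}\Big(\sum_{Q\ni k}e_Q^*-\frac{\xi_0}{K^2}\Big)$$

satisfies (3), since its norm is at most $(E+8/K)/K$.

*Case 3: neither case above holds.* Every clause node is in $P$. For each $k$, there is $\sigma_k\in\{0,1\}$ with

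$$\mathrm{dist}(Kw_k-\sigma_kx_j,F)\le1/8 .$$

Indeed, a literal node $(k,\sigma_k)\in P$ gives distance at most $E/K^3$. If there is no such node, then $\sigma_k=0$ works because Case 2 fails.

Some clause $Q$ has $\sum_{k\in Q}\sigma_k\ne1$. The identity

$$\Big(\sum_{k\in Q}\sigma_k-1\Big)x_j=\frac{x_Q-e_Q}K-\sum_{k\in Q}(Kw_k-\sigma_kx_j)$$

shows that $\mathrm{dist}(x_j,F)\le E/K+3/8\le1/2$. Thus $\|u'_j\|\ge2$ and $\Delta_j\ge1$. ∎

**Proof of Lemma 5.3.** Let $\sigma$ be a satisfying assignment. Orient the skeleton by the order

$$\text{literal nodes }(k,\sigma_k),\ \ \text{clause nodes},\ \ h,\ \ j,\ \ \text{other literal nodes},\ \ \text{mask nodes},\ \ i,\ \ o,$$

keeping the mask nodes in their original order. Call the result $G^\dagger$. All parent sets in $G$ and $G^\dagger$ are cliques, so neither graph has a v-structure and $G^\dagger\in[G]$.

*Node $j$.* Its parents span the same space as the vectors

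$$f_k=x_{(k,\sigma_k)}/K^4,\qquad f_Q=x_Q-K^2\sum_{k\in Q}f_k,\qquad f_h=x_h-K\sum_Qf_Q .$$

Since every clause is satisfied, $f_Q=e_Q-K^{-2}\sum_{k\in Q}e_{(k,\sigma_k)}$. Therefore $f_k$, $f_Q$ and $f_h$ lie within $3NE/K$ of $w_k$, $e_Q$ and $z_h+\gamma z_i$, respectively.

Let $A$ have columns $(f_k)_k,(f_Q)_Q,f_h,x_j$. Let $B$ have columns $(w_k)_k,(e_Q)_Q,z_h+\gamma z_i,x_j$. At most $N$ columns differ, so

$$\|A-B\|\le3N^2E/K=3/(\gamma N)\le1/2.$$

Project the columns of $B$ onto the mutually orthogonal directions of $w_k$, $p_Q$, $z_h$ and $z_j$. The result is a diagonal matrix with entries at least $1$. Hence $\|B^+\|\le1$ and $\|A^+\|\le2$. By Fact 1, $u'_j$ is within $12/(\gamma N)$ of the last row $u$ of $B^+$.

The vectors $w_k$ and $e_Q$ are orthogonal to both $x_j$ and $z_h+\gamma z_i$. So the residual of $x_j$ on the other columns of $B$ has squared norm $1+c^2/(1+\gamma^2)$. The calculation in Lemma 3.1(d) gives $\|u-z_j\|^2=c^2/(1+c^2+\gamma^2)$. This proves the first claim.

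*Nodes $o$, $h$ and $i$.* The parents of $o$ are unchanged, so $\Delta_o=0$. Lemma 3.1(d) gives $\Delta_h\le1$. The vector $z_i-cz_j-\gamma z_h$ satisfies the constraints of Lemma 3.1(b) at $i$. By part (c), $\Delta_i\le c^2+\gamma^2$.

*A gadget node $a$.* The vector $p_a$ is orthogonal to every parent of $a$ in $G^\dagger$. Here we use that $h$ comes after all clause nodes. So $p_a/(4\|p_a\|^2)$ satisfies the constraints at $a$. Thus $\|u'_a\|\le1/4$ and $\Delta_a\le(5/4)^2$.

*A mask node $v$.* Its parents are the gadget nodes, $h$, $j$ and the earlier mask nodes, so Lemma 3.1(c) applies.

Suppose $v$ has a successor $v^+$ in its block. Then $z_v-\frac54z_{v^+}$ is orthogonal to every $w_k$ and $p_a$, so it satisfies the constraints at $v$. Hence $\Delta_v\le25/16$.

Suppose instead that $v$ is last in its block. Then $|\langle z_v,x_a\rangle|$ and $|\langle z_v,x_h\rangle|$ are at most $\delta=K^4(4/5)^{H-1}$. Set

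$$\tilde u=z_v-\sum_a\langle z_v,x_a\rangle e_a^*,\qquad u=\tilde u-\langle\tilde u,x_h\rangle z_h .$$

The vector $u$ satisfies the constraints at $v$, and $u-z_v\perp z_v$. By the assumption on $H$,

$$\|u-z_v\|\le NE\delta+(1+NK)\delta\le3NK\delta\le1 .$$

Hence $\Delta_v\le1$. ∎

### D.2. Deferred Results from Section 5.3

**Proof of Proposition 5.4.** *Unsatisfiable case.* Put $y_j=(1+c^2+4N^{-6})/c^2$ and $y_v=C^{-2}$ for $v\ne j$. Given $G'\ne G$, consider the edge supplied by Proposition 3.3(b).

- If it is $i\to j$, the mask nodes keep their mutual order in $G'$. By acyclicity, those in $\mathrm{pa}'(j)$ form a prefix of that order. A prefix satisfies the span condition of Lemma 5.2, so $y_j\Delta_j\ge1$.
- If it is $j\to o$, then (2) gives $y_j\Delta_j\ge y_j\rho^2\ge1$.
- Otherwise, its tail $v$ has $\Delta_v\ge C^2$ and $y_v\ge C^{-2}$.

So $y$ is feasible, and its cost is at most $2y_j+2\kappa n/N^4=(2+o(1))/\rho^2$.

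*Satisfiable case.* Let $y$ be feasible, and put $Y=\sum_{v\ne j,o}y_v$. We have $25/16<\varphi\le s-1$ and $c^2+\gamma^2=s-1$. By Lemma 5.3, $G^\dagger$ therefore has $\Delta_o=0$, $\Delta_j\le(s-1)/s^2+o(1)$, and $\Delta_v\le s-1$ elsewhere. The constraints for $G^\dagger$ and for the reversal of $j\to o$ imply, respectively,

$$Y+\frac{y_j}{s^2}\ge\frac{1-o(1)}{s-1},\qquad y_j+y_o\ge\frac1{\rho^2}.$$

Since $1\le\kappa\le s^2$,

$$\begin{aligned}
\tfrac12\mathrm{cost}(y)&=\kappa Y+y_j+\kappa y_o\\
&\ge\kappa\Big(Y+\frac{y_j}{s^2}\Big)+\Big(1-\frac\kappa{s^2}\Big)(y_j+y_o)\\
&\ge\frac1{\rho^2}\Big(\frac\kappa{2s-1}+1-\frac\kappa{s^2}-o(1)\Big).
\end{aligned}$$

By (1), the last expression is $(R(\kappa)-o(1))/\rho^2$. ∎

**Proof of Lemma 5.5.** The unit triangular matrix expressing $x$ in terms of $z$ has norm $2^{\mathrm{poly}(n)}$, and so does its inverse. Every subfamily of the $x_v$ therefore has smallest singular value at least $2^{-\mathrm{poly}(n)}$. The edge coefficients can be computed to polynomially many bits.

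For each edge, choose its new coefficient independently and uniformly from $2^W$ consecutive multiples of $2^{-2W}$ within distance $2^{-W}$ of the old value. Each $x_v$ moves by at most $2^{\mathrm{poly}(n)-W}$. By Fact 1, so does every $u'_v$, uniformly over $G'$. A sufficiently large polynomial $W$ gives the claimed bound on the changes in $\Delta_v$.

Suppose $v$ and $w$ are not d-separated by $S$ in $G$. The minor $\det\Sigma_{vS,wS}$ is a polynomial of degree at most $2n^2$ in the edge coefficients. It is not identically zero, because almost all linear Gaussian models on $G$ are faithful (Spirtes et al., 2000, Theorem 3.2). Fixing the $d_v$ does not affect this, since rescaling the variables changes them arbitrarily. The Schwartz–Zippel lemma and a union bound give faithfulness except with probability $2n^42^{n-W}$.

Finally, the total effect along an edge $v\to w$ of $G'$ is

$$\mathrm{Cov}(X_v,X_w\mid X_{\mathrm{pa}'(v)})\big/\mathrm{Var}(X_v\mid X_{\mathrm{pa}'(v)}).$$

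It is nonzero by faithfulness. It is also a ratio of minors of a rational matrix of polynomial bit length, so Hadamard's inequality supplies $b$. ∎

**Proof of Theorem 5.1.** Given a formula, build and round the instance. We condition on faithfulness, which fails with probability at most $0.01$.

For designs of bounded cost, rounding changes each constraint sum by $O(2^{-n})$. So Proposition 5.4 still holds. Since $r<R(\kappa)$, there are positive rational constants $T_0,T_1$ with $rT_0<T_1$ such that, for large $N$, unsatisfiable formulas give $T^*\le T_0$ and satisfiable formulas give $T^*\ge T_1$.

Fix a small constant $\varepsilon>0$. Let $L$ be a sufficiently large polynomial in the size, and put $t=\lceil T_1L/\varepsilon\rceil$. Simulate the verifier under $G$ for at most $t$ samples, and record

$$V=\min(\tau,t)+T_1L\cdot\mathbb 1\{\tau>t\}.$$

This takes polynomial time. The model on $G$ is known, and Gaussians rounded to polynomially many bits can be generated with negligible total variation error.

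If the formula is unsatisfiable, then Markov's inequality, competitiveness and Proposition 3.2(b) give

$$\mathbb E[V]\le(1+\varepsilon)\,\mathbb E_G[\tau]\le(1+O(\varepsilon))\,rT_0L .$$

If it is satisfiable, Proposition 3.2(a) gives

$$\mathbb E[V]\ge T_1\big(L\Pr\nolimits_G(\tau\le t)-1\big)+T_1L\Pr\nolimits_G(\tau>t)=T_1(L-1).$$

For small $\varepsilon$, these two bounds differ by $\Omega(L)$, while $0\le V\le O(L/\varepsilon)$. By Hoeffding's inequality, a constant number of independent simulations distinguishes the cases with probability at least $0.9$. Positive 1-in-3 SAT is therefore in $\mathsf{BPP}$. ∎

## E. Deferred Proofs from Section 6

**Proof of Theorem 6.1.** Use the construction of Section 5.1 with

$$C=0,\qquad H=1,\qquad c=1,\qquad\gamma=n^D,\qquad d_v=1\text{ for all }v.$$

Here $n=m+2N+4$, $E=9$ and $K=n^{O(D)}$. The matrix expressing $x$ in terms of $z$ is $I+U$, with entries bounded by $n^{O(D)}$. Consider the four layers: the mask nodes and $i$; then $j$; then the gadget nodes and $o$; then $h$. Each $x_v-z_v$ involves only earlier layers, so $U^4=0$. Thus $(I+U)^{-1}=I-U+U^2-U^3$ also has norm $n^{O(D)}$. This bounds the coefficients and the condition number, before and after rounding.

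Let the family consist of the faithful rounded instances obtained from unsatisfiable formulas with $N$ sufficiently large.

(a) Since $C=0$, every set of mask nodes satisfies the span condition in Lemma 5.2. On the family, every $G'\in[G]$ containing $j\to i$ therefore has $\Delta_j\ge1/3$.

Consider the test that checks this inequality by enumeration and never rejects if it fails. Otherwise, it takes $t=\lceil3(\sqrt{2n}+3)^2\rceil$ samples and rejects when $\sqrt t\,\|\bar Z_j-z_j\|\le\sqrt{2n}$. As in the proof of Proposition 3.2(b), it rejects with probability at most $e^{-9/2}<1/10$ under each null. By Markov's inequality, it rejects with probability at least $1/2$ under $G$.

(b) For a satisfiable formula and large $N$, the first part of Lemma 5.3 gives $\Delta_j(G^\dagger)\le5/\gamma^2$ after rounding. The laws of $n^D$ samples under $G$ and $G^\dagger$ then have KL divergence at most $5n^{-D}/2$. The graph $G^\dagger$ is a null. By Pinsker's inequality, every edge test rejects within $n^D$ samples under $G$ with probability at most $1/10+o(1)$.

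Suppose an efficient edge test rejected within $n^D$ samples with probability at least $1/2$ throughout the family. A constant number of simulations under $G$ would then distinguish unsatisfiable formulas from satisfiable ones, giving $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
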